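\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\LSFF}{\text{LSFF}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\gm}{\langle F\rangle_y}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\title{Lower Bounds on the Loschmidt Spectral Form Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Loschmidt Spectral Form Factor (LSFF) measures the correlation between the spectra of two random Hamiltonians $H\pm\epsilon\,\delta H$. In chaotic systems it is predicted to decay exponentially in the time $T$. We prove lower bounds that limit this prediction. They concern the geometric mean of $|\LSFF|$ over the strength of the defect $\delta H$, and take as input the ordinary form factor with the defect frozen. If the defect is flipped only by $m$ random couplings whose density is bounded below near zero, the LSFF at late times is at least of order $T^{-m/2}$ times the frozen form factor, up to a factor polylogarithmic in a ratio of form factors. In a chain of $L$ spins with Gaussian random fields, it is at least $e^{-O(\sqrt T+L^2)}$ for $T\gtrsim L$, provided the frozen form factor is at least $e^{-O(L)}$. Examples show that both powers of $T$ are optimal for the general classes of ensembles we treat. For Haar-random Floquet circuits at finite local dimension we obtain an explicit power law that is independent of system size. We also derive a sum rule for the decay rate.
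\end{abstract}

\section{Introduction}

Let $H$ be a random Hamiltonian and $\delta H$ a fixed perturbation, and put $H_1=H+\epsilon\,\delta H$ and $H_2=H-\epsilon\,\delta H$. The connected Loschmidt Spectral Form Factor is
\begin{equation}
\LSFF(T)=\overline{\tr e^{iH_1T}\,\tr e^{-iH_2T}}-\overline{\tr e^{iH_1T}}\;\overline{\tr e^{-iH_2T}},
\end{equation}
with the overline standing for the average over $H$. At $\epsilon=0$ this is the ordinary Spectral Form Factor (SFF). Winer and Swingle~\cite{WS} used a cumulant expansion to argue that in a chaotic system
\begin{equation}
\LSFF(T)\propto T e^{i\lambda T},\qquad \im\lambda>0.
\label{eq:WS}
\end{equation}
They concluded that one local defect destroys spectral correlations exponentially fast, at a rate independent of system size. Here we ask how far equation \eqref{eq:WS} can be pushed.

There is a simple reason for doubt. A local defect is coupled to its surroundings through a few random numbers, so in rare samples it is nearly conserved. This does not yet give a bound, because samples contribute to the LSFF with phases and can cancel one another. We remove the phases by continuing $\epsilon$ to the imaginary axis, where the LSFF is a variance. Jensen's formula then returns a bound on the geometric mean of $|\LSFF|$ over real $\epsilon$. No solution of the dynamics is needed. The results are as follows.
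\begin{itemize}
\item Suppose that only $m$ random couplings flip the defect, with density bounded below near zero. At late times the geometric mean is at least of order $K_0(\Lambda T)^{-m/2}$. Here $K_0$ is the SFF with the defect frozen, and $\Lambda$ is the logarithm of a ratio of SFFs (Theorem~\ref{thm:power}).
\item Suppose instead that the defect feels a Gaussian random field. For a chain of $L$ spins and $T\gtrsim L$, the geometric mean is at least $e^{-O(\sqrt T+L^2)}$, provided the SFF with the defect frozen by a strong field is at least $e^{-O(L)}$ (Theorem~\ref{thm:gauss}).
\item For a one-site defect in a Haar-random Floquet circuit, the geometric mean is at least $K_0$ times an explicit power of $T$. For qubit chains the power is $T^{-4}$ at an end and $T^{-7}$ in the bulk (Theorem~\ref{thm:circuit}).
\end{itemize}
The exponent $m/2$ in Theorem~\ref{thm:power} and the power $\sqrt T$ in Theorem~\ref{thm:gauss} are attained by examples.

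Two subsections below fix notation and describe earlier work. Section~\ref{sec:simple} proves the basic inequality, together with a sum rule that holds for every ensemble. Sections~\ref{sec:power}, \ref{sec:gauss} and \ref{sec:circuit} treat the three cases above, and Section~\ref{sec:end} discusses what remains open.

\subsection{Filters and Geometric Means}

The Hilbert space has finite dimension $D$. We assume that $\delta H\ge0$ has a kernel and that its nonzero eigenvalues are at least $1$. The projector onto the kernel is $P$, and $Q=1-P$. The typical example is a field on one spin, $\delta H=Q=(1-\sigma_0^z)/2$. To \emph{freeze} the defect is to restrict to the range of $P$.

The rate $\lambda$ depends on energy, so we allow a filter function that selects an energy window:
\begin{equation}
Z[X]=\tr f(X)e^{-iTX},\qquad f(E)=\int_{-t_0}^{t_0}e^{-iEt}\,\phi(dt).
\end{equation}
Here $0\le t_0\le T/2$, and $\phi$ is a complex measure of total variation at most $1$. This includes $f=1$, and it includes Gaussian windows up to an error $e^{-ct_0^2}$. With $\Cov(X,Y)=\overline{X^*Y}-\overline{X}^{\,*}\,\overline Y$, the filtered LSFF at time $T$ is
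\begin{equation}
F(\epsilon)=\Cov\big(Z[H+\epsilon\,\delta H],\,Z[H-\epsilon\,\delta H]\big).
\end{equation}

The function $F$ can oscillate through zero, so a lower bound must involve some average. For $y>0$ we use the geometric mean against the Cauchy distribution of width $y$,
\begin{equation}
\gm=\exp\int\log|F(\epsilon)|\;\pi_y(d\epsilon),\qquad \pi_y(d\epsilon)=\frac{y\,d\epsilon}{\pi(\epsilon^2+y^2)}.
\end{equation}
A geometric mean cannot be sustained by the narrow peak at $\epsilon=0$. Indeed $|F|\le D^2$, so Markov's inequality gives
\begin{equation}
\pi_y\{\epsilon:|F(\epsilon)|\le e^{-\gamma T}\}\le\frac{\log(D^2/\gm)}{\gamma T}.
\label{eq:markov}
\end{equation}
A subexponential bound on $\gm$ therefore excludes exponential decay for most $\epsilon$ once $T\gg\log D$.

\subsection{Relation to Earlier Work}

Parametric level correlations go back to Simons and Altshuler~\cite{SA}. Within random matrix theory they are known for finite-rank perturbations~\cite{SMS} and are tied to fidelity decay~\cite{Kohler}. Cotler and Jensen~\cite{CJ} obtained the exponential law from a wormhole calculation.

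The idea that rare samples can dominate a disorder average is due to Griffiths~\cite{Griffiths}. It has been applied heuristically to autocorrelation functions of thermalizing systems~\cite{Gopal}. A different source of slow decay is rare \emph{states} in systems with a conserved density. These give subexponential bounds on local correlations~\cite{McCulloch,twoD}, which are rigorous for certain nonnegative averages in random circuits. Our bounds need no conserved density, and they apply to a quantity with no sign.

Analyticity in \emph{time} has long been used to limit the decay of survival amplitudes~\cite{Khalfin}, and more recently that of the SFF~\cite{MAC,VSG}. We use analyticity in the perturbation strength. The function theory~\cite{Koosis} and representation theory~\cite{GW} involved are classical. We know of no earlier rigorous late-time lower bound on the LSFF of interacting chains at finite local dimension.

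\section{A Simple Inequality for the Loschmidt Spectral Form Factor}
\label{sec:simple}

We need two facts. First, write $\im X=(X-X^\dagger)/2i$ for a matrix $X$. If $\im X\le a$, then $\|e^{-itX}\|\le e^{at}$ for $t\ge0$, and so
\begin{equation}
|Z[X]|\le D\,e^{aT+|a|t_0}.
\label{eq:basic}
\end{equation}
Second, let $G$ be an entire function with values in a Hilbert space, and suppose that $\|G(z)\|\le Ce^{a\im z}$ for $\im z\ge0$. Then $\log\|G(z)\|-a\im z$ is subharmonic and bounded above in the half-plane. This gives the Poisson--Jensen inequality
\begin{equation}
\log\|G(x+iy)\|\le ay+\int\log\|G(x+x')\|\;\pi_y(dx').
\label{eq:PJ}
\end{equation}
The constant $C$ is absent from \eqref{eq:PJ}, which will let us remove factors of $D$.

\begin{lemma}
For every ensemble and every $y>0$,
\begin{equation}
\gm\ \ge\ \Var Z[H-iy\,\delta H].
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
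Extend $F$ to an entire function by $F(\epsilon)=\Cov(Z[H+\epsilon^*\delta H],Z[H-\epsilon\,\delta H])$. Both matrices have imaginary part $-(\im\epsilon)\delta H$, so \eqref{eq:basic} gives $|F|\le D^2$ in the upper half-plane. At $\epsilon=iy$ the two matrices coincide. Now apply \eqref{eq:PJ} with $a=0$.
\end{proof}

The right side of \eqref{eq:key} is the SFF of a system in which the defect absorbs amplitude. By the law of total variance it is at least the mean of any conditional variance. We may therefore keep favorable samples and discard the others.

The proof used only analyticity and \eqref{eq:basic}. It thus applies also to \emph{driven} systems, by which we mean $Z[X]=\tr(We^{-iX})^T$ with $W$ a random unitary, $T$ an integer and $t_0=0$. The same is true of Theorems~\ref{thm:sum} and~\ref{thm:power}.

\subsection{A Sum Rule for the Decay Rate}

Analyticity limits the decay even when there are no rare samples. The limit resembles the Bode--Fano bound of network theory~\cite{Fano}.

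\begin{theorem}
\label{thm:sum}
Let $K=F(0)>0$ and $K_{\max}=\sup_{\epsilon\in\mathbb R}|F(\epsilon)|\le D^2$. For every $y>0$,
\begin{equation}
\int_{|\epsilon|>y}\log\frac{K_{\max}}{|F(\epsilon)|}\,\frac{d\epsilon}{\epsilon^2}\ \le\ \pi(T+t_0)\|\delta H\|+\frac{\pi^2}{2y}\log\frac{K_{\max}}K.
\end{equation}
\end{theorem}

\begin{proof}
By subharmonicity, $\log K$ is at most the mean of $\log|F|$ on the circle $|\epsilon|=y$. Bound each value on the circle by \eqref{eq:PJ}. In the upper half-plane take $a=0$. In the lower half-plane use the mirror image of \eqref{eq:PJ}, where \eqref{eq:basic} allows $a=2(T+t_0)\|\delta H\|$. Averaging the Poisson kernels over the circle gives the probability density
\[
k(x)=\frac1{\pi^2}\int_0^\pi\frac{y\sin\theta\,d\theta}{x^2-2xy\cos\theta+y^2}=\frac1{\pi^2x}\log\left|\frac{x+y}{x-y}\right|.
\]
Hence
\[
\int k(x)\log\frac{K_{\max}}{|F(x)|}\,dx\le\log\frac{K_{\max}}K+\frac{2y}\pi(T+t_0)\|\delta H\|.
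\]
The integrand is nonnegative, and $k(x)\ge2y/\pi^2x^2$ for $|x|>y$.
\end{proof}

Consider a sequence of systems and times $T\to\infty$ with $\|\delta H\|$ fixed, $t_0=o(T)$ and $\log(K_{\max}/K)=o(T)$. If $-T^{-1}\log|F(\epsilon)/K|$ tends to a rate $\im\lambda(\epsilon)$, then Fatou's lemma gives
\begin{equation}
\int_{-\infty}^\infty\frac{\im\lambda(\epsilon)}{\epsilon^2}\,d\epsilon\le\pi\|\delta H\|.
\label{eq:sumrule}
\end{equation}
In particular, a two-cumulant rate $\im\lambda=\Gamma\epsilon^2$ cannot hold beyond the range $|\epsilon|\le\pi\|\delta H\|/2\Gamma$. Section~\ref{sec:chaotic} gives a driven system with equality in \eqref{eq:sumrule}.

\section{Power Laws from Random Couplings}
\label{sec:power}

Now separate the terms that can flip the defect:
\begin{equation}
H=H_0+b\cdot B,\qquad b\cdot B=\sum_{j=1}^mb_jB_j.
\label{eq:model}
\end{equation}
We make three assumptions.
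\begin{itemize}
\item $H_0$ is any random Hamiltonian that commutes with $P$. In the driven case $W$ also commutes with $P$, and its randomness is counted with that of $H_0$.
\item The $B_j$ are fixed Hermitian operators with $\|B_j\|\le1$ and $PB_jP=0$.
\item The vector $b$ is independent of $H_0$ and has density at least $p_0$ on $[-r_0,r_0]^m$.
\end{itemize}
Write $Z(b,\epsilon)=Z[H_0+b\cdot B-\epsilon\,\delta H]$, and let $Z_P$ be the corresponding trace for $H_0$ restricted to the range of $P$. In this section, the squared norm of a random variable is its variance over $H_0$. Define
\begin{equation}
K_0=\|Z_P\|^2,\qquad K_*=\sup_{b\in\mathbb R^m,\ \epsilon\in\mathbb R}\|Z(b,\epsilon)\|^2,\qquad\Lambda=\log\big(4\sqrt{K_*/K_0}\big).
\end{equation}
Both $K_0$ and $K_*$ refer to ordinary SFFs. If the system has a ramp of comparable height for all values of the local couplings, then $\Lambda=O(1)$. In all cases $K_*\le D^2$.

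\begin{theorem}
\label{thm:power}
Under these assumptions, if $K_0>0$ and $T\ge\Lambda\max(2/y,\,y/r_0^2)$, then
\begin{equation}
\gm\ \ge\ c_m\,p_0\,K_0\left(\frac y{\Lambda T}\right)^{m/2},
\end{equation}
where $c_m>0$ depends only on $m$.
\end{theorem}

The golden rule suggests this power, since samples with $|b|\lesssim T^{-1/2}$ have not yet flipped the defect. Direct perturbation theory in $b$ is of no use here, because its error in a trace is proportional to $D$. We use complex values of $b$ in its place.

\begin{proof}
Put $G(b)=Z(b,iy)$ for $b\in\mathbb C^m$.

\emph{Growth of $G$.} Let $C=(\im b)\cdot B$. Since $PCP=0$, we have $C=CQ+QCP$. For a unit vector $\psi$ with $\|Q\psi\|=s$,
\[
\langle\psi|C-y\,\delta H|\psi\rangle\le2\|C\|s-ys^2\le\|C\|^2/y.
\]
Consider the function $z\mapsto Z(\re b+z\im b,\,zy)$. Its matrix has imaginary part $(\im z)(C-y\,\delta H)$. By \eqref{eq:basic}, it is bounded by $D\exp(2T\|C\|^2\im z/y)$ in the upper half-plane. On the real axis its norm is at most $\sqrt{K_*}$. Applying \eqref{eq:PJ} at $z=i$ gives
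\begin{equation}
\|G(b)\|\le\sqrt{K_*}\,\exp\big(2T\|(\im b)\cdot B\|^2/y\big).
\label{eq:growth}
\end{equation}

\emph{The value at $b=0$.} Here the matrix is block diagonal, so $Z(0,\epsilon)=Z_P+Z_Q(\epsilon)$, with $|Z_Q(\epsilon)|\le De^{-T\im\epsilon/2}$ in the upper half-plane. Sending $y\to\infty$ in \eqref{eq:growth} at $b=0$ shows that $K_0\le K_*$, and hence $\Lambda>1$. It follows that $\|Z_Q\|\le2\sqrt{K_*}$ on the real axis. By \eqref{eq:PJ} and $Ty\ge2\Lambda$,
\[
\|Z_Q(iy)\|\le2\sqrt{K_*}\,e^{-Ty/2}\le\tfrac12\sqrt{K_0}.
\]
Therefore $\|G(0)\|\ge\frac12\sqrt{K_0}$.

\emph{From a point to a cube.} Let $r=\sqrt{y\Lambda/2T}/(em)$, which is at most $r_0$. For $b\in[-r,r]^m$ and complex $|\zeta|\le e$, equation \eqref{eq:growth} gives
\[
\|G(\zeta b)\|\le\sqrt{K_*}\,e^\Lambda=\tfrac14\sqrt{K_0}\,e^{2\Lambda}.
\]
Let $G_n$ be the Taylor polynomial of $G$ of total degree $n$. Cauchy's estimate in $\zeta$ shows that on the cube
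\[
\|G-G_n\|\le\tfrac14\sqrt{K_0}\,e^{2\Lambda-n}.
\]
Choose $n=\lceil C_m\Lambda\rceil$, with $C_m$ large enough that $e^{2\Lambda-n}\le(n+1)^{-m/2}$.

The Legendre polynomials satisfy $\ell_k(0)=0$ for odd $k$ and $\ell_k(0)^2\le1/(k+1)$ for even $k$. Thus $\sum_{k\le n}(2k+1)\ell_k(0)^2\le n+1$. Expand $G_n$ in the products $\prod_j\ell_{k_j}(b_j/r)$ and apply the Cauchy--Schwarz inequality. This gives the Nikolskii-type bound
\[
\|G(0)\|^2=\|G_n(0)\|^2\le\frac{(n+1)^m}{(2r)^m}\int_{[-r,r]^m}\|G_n(b)\|^2\,db.
\]
By the triangle inequality, the root mean square of $\|G\|$ on the cube is then at least $\frac14\sqrt{K_0}\,(n+1)^{-m/2}$. Finally, condition on $b$ in \eqref{eq:key}:
\[
\gm\ge p_0\int_{[-r,r]^m}\|G(b)\|^2db\ge\frac{p_0K_0}{16}\left(\frac{2r}{n+1}\right)^m.
\]
Substituting $r$ and $n$ proves the theorem.
\end{proof}

As an application, take the mixed-field Ising ring of $L$ spins,
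\[
H=\sum_i\big(\sigma^z_i\sigma^z_{i+1}+h_i\sigma_i^z+g_i\sigma_i^x\big),\qquad\delta H=(1-\sigma_0^z)/2.
\]
Let $g_0$ be independent of the other couplings, with density bounded below near zero. Then $m=1$. At times $T\ge CL$ at which the frozen chain has a ramp $K_0\ge cT$, the theorem gives $\gm\ge c'\sqrt{T/L}$. So this LSFF \emph{grows}. More generally, for fixed $m,p_0,r_0$ and $K_0\ge e^{-O(L)}$, equation \eqref{eq:markov} rules out a size-independent decay rate for most $\epsilon$ once $T\gg L$.

\subsection{Can the Exponent Be Improved?}

It cannot. Work on $\mathbb C^2\otimes\mathbb C^N$ with $N$ a multiple of $2^m$. Take $\delta H=Q=|1\rangle\langle1|\otimes1$ and $B_j=\sigma^x\otimes\gamma_j$, where the $\gamma_j$ are anticommuting Hermitian unitaries. Conjugation by the block-diagonal unitary $1\oplus(b\cdot\gamma/|b|)$ turns $b\cdot B$ into $|b|\,\sigma^x\otimes1$. Let $b$ have a smooth, compactly supported density $p$ with $p(0)>0$.

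Choose $H_0=x+Q$ with $x$ uniform on $[-\pi,\pi]$. Take $f=1$ and $T$ an integer. Then all traces have mean zero, $K_0=N^2$ and $K_*\le4N^2$. Moreover,
\[
|F(\epsilon)|=4N^2\left|\,\overline{\cos(T\omega_+)\cos(T\omega_-)}\,\right|,\qquad\omega_\pm=\sqrt{|b|^2+(1\pm\epsilon)^2/4}.
\]
For $\epsilon\ne0,\pm1$, the phases $\omega_+\pm\omega_-$ are smooth in $b$, with gradients $(\omega_+^{-1}\pm\omega_-^{-1})b$. Each has a single critical point, at $b=0$, and it is nondegenerate. Stationary phase gives $F(\epsilon)=O(T^{-m/2})$. Fatou's lemma, applied to $\log(4N^2/|F|)/\log T\ge0$, then yields $\gm\le T^{-m/2+o(1)}$.

\subsection{Exact Evaluation for a Chaotic Example}
\label{sec:chaotic}

The same exponent occurs in a driven system with a ramp. Keep $Q$, $B_j$ and $p$ as above. Set $H_0=0$ and $W=W_0\oplus W_1$, where $W_0,W_1$ are independent Haar unitaries of size $N$.

As $N\to\infty$, the covariance of the traces of two fixed nonempty words in $W_0,W_1$ tends to the number of cyclic rotations taking one word to the other~\cite{MSS}. Let $u,u'$ be $2\times2$ unitaries acting on the first factor. Expanding both traces in words gives
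\begin{equation}
\lim_{N\to\infty}\Cov\big(\tr(Wu')^T,\,\tr(Wu)^T\big)=T\tr\mathcal M^T,\qquad\mathcal M_{\alpha\beta}=(u'_{\alpha\beta})^*\,u_{\alpha\beta},
\label{eq:transfer}
\end{equation}
uniformly in $u,u'$. In this limit $K_0=T$ and $K_*\le2T$.

For the LSFF we need $u=e^{-i(r\sigma^x-\epsilon Q)}$ with $r=|b|$, and $u'$ with $\epsilon$ reversed. Setting $\omega=\sqrt{r^2+\epsilon^2/4}$, we find
\[
\mathcal M=e^{i\epsilon}\begin{pmatrix}a^2&s\\s&a^{*2}\end{pmatrix},\qquad a=\cos\omega-\frac{i\epsilon\sin\omega}{2\omega},\qquad s=1-|a|^2=\frac{r^2\sin^2\omega}{\omega^2}.
\]
Fix $\epsilon$ such that $\sin2\omega\ne0$ throughout the support of $p$. The characteristic polynomial of $e^{-i\epsilon}\mathcal M$ is $\xi^2-2\re(a^2)\xi+1-2s$. For $r>0$ its constant term lies in $(-1,1)$, and its values at $\xi=\pm1$ are $2(|a|^2\mp\re a^2)>0$. Both roots therefore lie inside the unit circle. Thus the decay is exponential, as in \eqref{eq:WS}, at each fixed $b\neq0$. It stays exponential if a neighborhood of $b=0$ is removed from the ensemble.

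Near $r=0$ the roots are $\xi$ and $\xi^*$, with
\[
\xi=a^2+O(r^4)=e^{-i\epsilon}e^{-cr^2+O(r^4)},\qquad c=\frac{2(1+i\epsilon-e^{i\epsilon})}{\epsilon^2},\qquad\re c>0.
\]
Laplace's method for the average over $b$ now gives, as $T\to\infty$,
\begin{equation}
\lim_{N\to\infty}F(\epsilon)=T\,p(0)\left(\frac\pi T\right)^{m/2}\Big[c^{-m/2}+e^{2i\epsilon T}(c^*)^{-m/2}+o(1)\Big].
\end{equation}
This is the power in Theorem~\ref{thm:power}.

Equation \eqref{eq:transfer} also shows that the sum rule is sharp for driven systems. Take $H=0$, and multiply $W$ by a Hadamard gate on the first factor. Then $\mathcal M$ has rank one and trace $(1+e^{2i\epsilon})/2$. Letting $N$ grow fast enough with $T$, we get $\im\lambda=-\log|\cos\epsilon|$, for which the integral in \eqref{eq:sumrule} equals $\pi$.

\section{Stretched Exponentials from Gaussian Fields}
\label{sec:gauss}

In the random-field Heisenberg chain, one of the examples proposed in~\cite{WS}, the exchange couplings are fixed and Theorem~\ref{thm:power} does not apply. A large field can still freeze the defect.

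Let $\delta H=Q$ and $H=H_0-hQ$. Here $h$ is a centered Gaussian of variance $\sigma^2$, and $H_0$ is any random Hamiltonian independent of $h$. It need not commute with $P$. Let $\mathcal A$ be an event determined by $H_0$, of probability at least $1/2$, on which
\[
\|H_0\|\le\Omega,\qquad\|PH_0Q\|\le J\le\Omega.
\]
For $R>2\Omega$, the spectrum of $H_0-RQ$ splits on $\mathcal A$ into a band near $0$ and a band near $-R$. Let $K_R$ be the connected SFF of the first band. That is, $K_R$ is the variance, conditional on $\mathcal A$, of $\sum f(E)e^{-iTE}$ over the eigenvalues $E\in[-\Omega,\Omega]$.

\begin{theorem}
\label{thm:gauss}
If $R\ge10\Omega+2y$, $K_R>0$ and $Ty\ge7\log(2D^2/K_R)$, then
\begin{equation}
\gm\ \ge\ \frac{y\,K_R^4}{32\,\sigma D^6}\,\exp\left(-\frac{2R^2}{\sigma^2}-\frac{36\,TyJ^2}{R^2}\right).
\end{equation}
\end{theorem}

\begin{proof}
Work on $\mathcal A$, and let the squared norm of a random variable be its variance conditional on $\mathcal A$. Put $\eta=TyJ^2/R^2\le Ty/100$. Let $S$ be the square $|\re w-R|\le y$, $|\im w|\le y$. On $S$ we have $|w|-2\Omega\ge R/2$.

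\emph{The two bands.} Since $wQ$ is normal, the eigenvalues of $H_0-wQ$ lie in the discs of radius $\Omega$ about $0$ and $-w$. These discs are disjoint. Hence $Z[H_0-wQ]=Z_P(w)+Z_Q(w)$, where the two band sums are analytic near $S$.

Let $\psi$ be a unit eigenvector with eigenvalue $E$, so that $\im E=-(\im w)\|Q\psi\|^2$. In the first band, the equation $(QH_0Q-w-E)Q\psi=-QH_0P\psi$ gives
\[
\|Q\psi\|\le\frac J{|w|-2\Omega}\le\frac{2J}R.
\]
In the second band, the $P$ component of the eigenvalue equation gives $\|P\psi\|\le2J/R$ in the same way. Since $t_0\le T/2$, it follows that
\[
|Z_P|\le M:=De^{6\eta}\ \text{ on }S,\qquad|Z_Q|\le De^{-Ty/2+2\eta}\ \text{ on the top side of }S.
\]
The hypothesis on $T$ gives $e^{-Ty/2+20\eta}\le e^{-0.3Ty}\le K_R^2/2D^4$. So on the top side $|Z_Q|\le K_R^2/2M^3$.

\emph{From the center to the top side.} Seen from the center $R$, the top side has harmonic measure $1/4$. Let $\nu$ be the harmonic measure on that side, normalized to total mass one. Comparison with the half-plane $\im w<y$ shows that $\nu$ has density at most $4/\pi y$. Subharmonicity of $\log\|Z_P\|$ gives
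\[
\tfrac12\log K_R\le\tfrac34\log M+\tfrac14\int\log\|Z_P\|\,d\nu.
\]
By Jensen's inequality, the root mean square of $\|Z_P\|$ under $\nu$ is at least $K_R^2/M^3$. That of $\|Z_P+Z_Q\|$ is at least half as large. Hence
\[
\int_{R-y}^{R+y}\big\|Z[H_0-(h+iy)Q]\big\|^2dh\ge\frac{\pi y}4\cdot\frac{K_R^4}{4M^6}.
\]
On this interval the density of $h$ is at least $e^{-2R^2/\sigma^2}/\sqrt{2\pi}\sigma$. Condition on $h$ and on $\mathcal A$ in \eqref{eq:key}. The event $\mathcal A$ costs a further factor $1/2$, and the theorem follows.
\end{proof}

Consider a Heisenberg chain of $L$ spins with independent Gaussian fields, written as $-h_i(1-\sigma_i^z)/2$. Let $\mathcal A$ be the event $\sum_{i\ne0}|h_i|\le2\sigma L$. Then $\Omega=O(L)$ and $J=O(1)$. Choose $R=\max(10\Omega+2y,\,T^{1/4})$. If $K_R\ge e^{-O(L)}$, which is much weaker than a ramp, then for $T\ge CL$
\begin{equation}
\gm\ge\exp\big[-C(\sqrt T+L^2)\big],
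\label{eq:stretched}
\end{equation}
with $C$ independent of $L$ and $T$. By \eqref{eq:markov}, a size-independent rate then fails for most $\epsilon$ once $T\gg L^2$. This is the scale of the diffusive Thouless time, after which random matrix behavior is expected to set in.

The power $\sqrt T$ cannot be lowered under the hypotheses of Theorem~\ref{thm:gauss}. Appendix~\ref{app:example} gives a two-level ensemble with $K_R\to1$ and $\gm\le e^{-c\sqrt T}$.

\section{The Loschmidt SFF for Haar-Random Circuits}
\label{sec:circuit}

For the random Floquet circuits of~\cite{CDC}, symmetry removes the factor $\Lambda$ and makes all constants explicit. Single out a site of dimension $q\ge2$, and write the Floquet operator as
\[
U=W_zg_z\cdots W_1g_1.
\]
The $g_k$ are independent Haar gates. Each acts on this site and on a $p$-dimensional tensor factor of the rest of the system. The $W_k$ are arbitrary random unitaries on the rest, independent of the $g_k$.

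The defect is a unitary $V$ on the site, and its LSFF is
\[
F(V)=\overline{(\tr U^T)^*\,\tr(UV)^T}.
\]
The disconnected part vanishes. Let $P=|0\rangle\langle0|$ project onto an eigenvector of $V$. We vary the defect by putting $V_\theta=Ve^{i\theta P}$. The frozen circuit is obtained by deleting the site and replacing each $g_k$ by an independent Haar unitary on its $p$-dimensional factor. Call its SFF $K_0$.

\begin{theorem}
\label{thm:circuit}
Let $\kappa=(q-1)p^2$. For every $V$ and every integer $T\ge1$,
\begin{equation}
\exp\int_0^{2\pi}\log|F(V_\theta)|\,\frac{d\theta}{2\pi}\ \ge\ K_0\binom{T+q-1}{q-1}^{z-1}\Big[e\Big(1+\frac T\kappa\Big)\Big]^{-z\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{The leading coefficient.} In an eigenbasis $V=\operatorname{diag}(v)$, expand in monomials of degree $T$:
\[
\tr(UV)^T=\sum_\alpha v^\alpha Z_\alpha(U).
\]
Multiplying $U$ on the right by a unitary $\operatorname{diag}(v')$ preserves its law and multiplies $Z_\alpha$ by $v'^\alpha$. So the $Z_\alpha$ are orthogonal, and
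\begin{equation}
F(V)=\sum_\alpha v^\alpha\,\overline{|Z_\alpha|^2}.
\label{eq:positive}
\end{equation}
Thus $F(V_\theta)$ is a polynomial in $e^{i\theta}$ of degree at most $T$. Its coefficient of degree $T$ has modulus $\overline{|\tr(UP)^T|^2}$. By Jensen's formula, the geometric mean is at least this number.

\emph{Polynomials on matrices.} We use the following standard facts~\cite{GW}. A homogeneous polynomial of degree $T$ on $n\times n$ matrices, with values in a Hilbert space, can be written as
\[
\Phi(X)=\sum_\mu\sum_{a,b}C^\mu_{ab}\,\rho_\mu(X)_{ab}.
\]
Here $\mu$ runs over partitions of $T$ with at most $n$ rows, and $\rho_\mu$ is the corresponding irreducible polynomial representation, of dimension $d_\mu(n)$. Put $w_\mu=\sum_{a,b}\|C^\mu_{ab}\|^2$. If $A$ is the $n\times n$ corner of $g\in U(N)$, then $\rho_\mu(A)$ is a corner of the representation of $g$ with the same label. For Haar $g$ and any $N\ge n$, Schur orthogonality therefore gives
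\begin{equation}
\overline{\|\Phi(A)\|^2}=\sum_\mu\frac{w_\mu}{d_\mu(N)}.
\label{eq:schur}
\end{equation}

\emph{Inserting projectors.} For $k\ge2$, replace $g_k$ by $g_kX$, with $X$ a $q\times q$ matrix on the site. The trace $\tr(UP)^T$ becomes a polynomial $\Phi(X)$ with values in $L^2$ of the ensemble. For unitaries $u,u'$ we have $\|\Phi(uXu')\|=\|\Phi(X)\|$, since $u$ can be absorbed into $g_k$ and $u'$ into $g_{k-1}$.

Now $\rho_\mu(P)$ vanishes unless $\mu=(T)$, and in that case it is a rank-one projector. Averaging over $u,u'$ gives
\[
\|\Phi(P)\|^2=\frac{w_{(T)}}{d_{(T)}(q)^2},\qquad\|\Phi(1)\|^2\ge\frac{w_{(T)}}{d_{(T)}(q)}.
\]
So $\|\Phi(1)\|^2\ge\binom{T+q-1}{q-1}\|\Phi(P)\|^2$. Apply this for $k=2,\dots,z$ in turn. Every gate is then enclosed between projectors. With $A_k=\langle0|g_k|0\rangle$, we obtain
\[
\overline{|\tr(UP)^T|^2}\ge\binom{T+q-1}{q-1}^{z-1}\,\overline{|\tr(W_zA_z\cdots W_1A_1)^T|^2}.
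\]

\emph{Restoring unitarity.} The last trace is homogeneous of degree $T$ in each $A_k$. Compare \eqref{eq:schur} for $N=qp$ and for $N=p$. Replacing $A_k$ by a Haar unitary multiplies the mean square by at most $\max_\mu d_\mu(qp)/d_\mu(p)$. With $l=(q-1)p$, Weyl's dimension formula gives
\[
\frac{d_\mu(qp)}{d_\mu(p)}=\prod_{i\le p<j\le qp}\frac{\mu_i+j-i}{j-i}\le\prod_{i\le p}\binom{\mu_i+l}l\le\prod_{i\le p}\Big[e\Big(1+\frac{\mu_i}l\Big)\Big]^l\le\Big[e\Big(1+\frac T\kappa\Big)\Big]^\kappa.
\]
The last step is the inequality of arithmetic and geometric means. After $z$ replacements the mean square is $K_0$.
\end{proof}

\subsection{The Infinite Chain}

At the end of a chain we can eliminate $K_0$ altogether. Take an open brickwork circuit with $L$ sites of dimension $q$ and independent Haar gates. Put the defect on the first site. Write $F_L$ for the LSFF and $K_L$ for the SFF, and set
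\[
C_T(\theta)=\limsup_{L\to\infty}\frac{|F_L(V_\theta)|}{K_L}.
\]

\begin{corollary}
With $\kappa=q^2(q-1)$,
\[
\int_0^{2\pi}\liminf_{T\to\infty}\frac{-\log C_T(\theta)}{\log T}\,\frac{d\theta}{2\pi}\le\kappa.
\]
In particular, for almost every $\theta$ there is a finite $k$ with $C_T(\theta)\ge T^{-k}$ for infinitely many $T$.
\end{corollary}

\begin{proof}
Here $z=1$ and $p=q$. For $L\ge3$, the one-site unitary in the frozen circuit can be absorbed into the next gate, so $K_0=K_{L-1}$. By \eqref{eq:positive}, $|F_L|\le K_L$. Since $K_2=\min(T,q^2)$, Theorem~\ref{thm:circuit} shows inductively that $K_L>0$. It also gives
\[
\int_0^{2\pi}\log\frac{K_L}{|F_L(V_\theta)|}\,\frac{d\theta}{2\pi}\le\kappa\log\Big[e\Big(1+\frac T\kappa\Big)\Big]+\log\frac{K_L}{K_{L-1}}.
\]
The bound $K_L\le q^{2L}$ implies $\liminf_LK_L/K_{L-1}\le q^2$. The integrand is nonnegative. Apply Fatou's lemma as $L\to\infty$, divide by $\log T$, and apply it again as $T\to\infty$.
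\end{proof}

\section{Conclusion and Discussion}
\label{sec:end}

We bounded the geometric mean of the LSFF from below by the SFF of a system with an absorbing defect. Unless the frozen form factor is itself extremely small, this prevents the exponential law from extending to late times in three standard kinds of locally disordered ensemble. Couplings that can be small give a power law, as do Haar gates. Gaussian fields give a stretched exponential.

These are statements about ensemble averages. As Section~\ref{sec:chaotic} shows, they are compatible with exponential decay when the couplings at the defect are held fixed. They also do not conflict with the random matrix and SYK numerics of~\cite{WS}, where a very large number of random couplings fail to commute with the perturbation.

Three questions remain. We have not shown that the exponents in Theorem~\ref{thm:circuit} are optimal. The term $L^2$ in \eqref{eq:stretched} comes from separating the two bands completely, and locality may allow it to be removed. Finally, for a chain with bounded random fields and fixed exchange we have only the sum rule, and we do not know the true late-time behavior.

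\appendix
\section{An Example with Stretched-Exponential Decay}
\label{app:example}

Take $D=2$, $f=1$ and $H_0=g\sigma^x$. Let $g\in(1,2)$ have density proportional to $e^{-1/t^2}$, where $t=(g-1)(2-g)$. Then $\Omega=J=2$, the event $\mathcal A$ is the whole probability space, and
\[
Z[H_0-wQ]=2e^{iTw/2}\cos T\omega(w),\qquad\omega(w)=\sqrt{g^2+w^2/4}.
\]
Fix $\epsilon>0$. Constants below may depend on $\epsilon$ and $\sigma$. The connected LSFF involves the phases $\omega(h\pm\epsilon)$ through the two means. It involves their sum and their difference through the mean of the product.

\emph{Single phases and their sum.} At fixed $h$, deform $g$ to $g+i\delta t$, with $\delta>0$ small. This replaces $t$ by $t(1+i\delta(2-g))(1-i\delta(g-1))$. The density therefore stays bounded by $Ce^{-1/2t^2}$ throughout the deformation. For real $w$, the new contour has
\[
\im\omega(w)=\frac{g\,\delta\,t}{\re\omega(w)}\ge\frac{ct}{1+|w|}.
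\]
Each of these contributions is thus at most
\[
C\int dh\,dg\;e^{-h^2/4\sigma^2}\exp\left[-c\left((1+|h|)^2+\frac1{t^2}+\frac{2Tt}{1+|h|}\right)\right]\le C'e^{-4c\sqrt T}.
\]
For the last step, split the third term into two equal parts. The four resulting terms have product $T^2$, so their sum is at least $4\sqrt T$. The same contour shows that $K_R=1-\big|\overline{e^{iT\omega(R)}}\big|^2\to1$ for $R=T^{1/4}$.

\emph{The difference.} At fixed $g$, put $\chi(h)=\omega(h+\epsilon)-\omega(h-\epsilon)$. Then
\[
\chi'(h)=\int_{-\epsilon}^\epsilon\frac{g^2\,dx}{4\,\omega(h+x)^3}.
\]
For $0\le v\le\delta\sqrt{1+h^2}$ and $|x|\le\epsilon$, we have $\omega(h+iv+x)=\omega(h+x)(1+O(\delta))$. Hence $\re\chi'(h+iv)\ge c(1+h^2)^{-3/2}$ for small $\delta$.

Deform $h$ to $h+i\delta\sqrt{1+h^2}$. Integrating $\chi'$ vertically gives $\im\chi\ge c/(1+h^2)$ on the new contour. The Gaussian density there is at most $Ce^{-h^2/4\sigma^2}$ in modulus. So
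\[
\big|\overline{e^{iT\chi}}\big|\le C\int dh\,\exp\left[-\frac{h^2}{4\sigma^2}-\frac{cT}{1+h^2}\right]\le C'e^{-c'\sqrt T}.
\]

Since $F(-\epsilon)=F(\epsilon)^*$, we conclude that $|F(\epsilon)|\le C_\epsilon e^{-c_\epsilon\sqrt T}$ for every $\epsilon\ne0$. Fatou's lemma, applied to $T^{-1/2}\log(4/|F|)\ge0$, gives $\gm\le e^{-c\sqrt T}$ for large $T$. Theorem~\ref{thm:gauss} gives the matching bound $\gm\ge e^{-C\sqrt T}$.

\end{document}
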